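# WHAT EMPIRICAL TRAINING DYNAMICS DETERMINE: A COMPLETE CLASSIFICATION FOR SHALLOW RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when two shallow ReLU networks have the same empirical training record, consisting of predictions, loss, tangent kernel, parameter and gradient norms, and Hessian spectrum. The result covers every width, input dimension, sample size and activation pattern, for gradient flow and for constant-rate gradient descent. The data and one initialization are generic, and the other network is arbitrary. Group the neurons by the samples on which they are active. The record determines the size and Gram matrix of each group, with one explicit exception for groups active on a single sample. Beyond the output bias and one norm, it determines nothing else. The proof shows that a single training trajectory is Zariski dense in a product of matrix groups, one for each set of samples. We extend the classification across activation changes under gradient flow. For wide Gaussian networks, we find the optimal limiting error in estimating a trained prediction from the entire record. It is positive at every new input.

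## 1 INTRODUCTION

Two training runs can look identical on the training sample and learn different functions. Anonymous (2026) gives exact examples for ReLU networks. In them, six standard diagnostics agree as functions of time while the breakpoints cross in different orders. The examples rotate neurons that are active on the same samples.

That work leaves open a necessary characterization of the ambiguity, its behavior on longer windows, and its frequency under random initialization. We answer these questions for networks with one hidden layer. The main task is a converse: we must exclude every other way in which a network could imitate a given record, including the use of different activation patterns.

Main results. **A complete invariant of the record.** Theorem 3.1 lists all networks that share the record of a generic run on a window without activation changes. No condition is placed on the activation pattern. Theorem 3.2 does the same when only predictions are observed and the second network may have any width. Under gradient flow there is an additional ambiguity, which can escape every diagnostic except the Hessian spectrum.

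**One trajectory satisfies no hidden algebraic relation.** Neurons with the same active samples move by a common matrix. Although one residual vector drives all these matrices, we prove that they are algebraically independent along a single run (Theorem 3.5). A polynomial identity observed during training therefore remains true when each group of neurons is moved separately.

**Longer windows and random initialization.** The classification has three consequences for gradient flow.

1. When the active samples affinely span the input space, each neuron that crosses a training boundary is individually determined (Corollary 4.1).
2. In a wide Gaussian network, the record leaves a Gaussian error of explicit positive variance in the trained prediction at a new input (Theorem 4.2).
3. With $m$ random breakpoints and $n$ random samples on the line, short-window identification fails at the scale $m\asymp\sqrt n$ (Corollary 4.3).

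Relation to prior work. The sufficiency of Gram matrices is known. Neurons with a common activation pattern obey a common linear equation (Maennel et al., 2018). Closed equations for their Gram matrices appear in Anonymous (2026, Proposition N.3) and Guo et al. (2026, Section 3). Orthogonal mixing is a loss symmetry of the kind studied by Zhao et al. (2023). Our contribution is necessity.

Earlier identification results use other observations or models. Ramakrishnan (2026) and Grillo and Montúfar (2026) start from the represented function. Guo et al. (2026) identify networks in general position from the function and kernel on the whole input space. They also design label sequences that expose crossing neurons. Yang (2026) identifies a quadratic predictor, up to signs, from its population loss curve using an explicit solution of the flow.

The Lie algebras below occur in the classification of conservation laws by Marcotte et al. (2023) and Yi and You (2026). There the data, targets or sample order can vary, which supplies many vector fields. The same freedom underlies classical observability tests for control systems (Hermann and Krener, 1977). We have one dataset and one vector field. To recover the whole algebra, we follow Poincaré's (1892) method of expanding a first integral in a small parameter, with the output bias as the fast variable.

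## 2 MODEL, RECORDS, AND CLASSES

For $x\in\mathbb R^d$, $d\ge1$, write $\bar x=(x,1)$. A network of width $m$ has neurons $z_j=(a_j,v_j)\in\mathbb R\times\mathbb R^{d+1}$ and an output bias $c$. Its function and loss are

$$f_\theta(x)=c+\sum_{j=1}^m a_j\,\mathrm{ReLU}(v_j\cdot\bar x),\qquad L(\theta)=\frac12\sum_{i=1}^n\lambda_i r_i^2,\qquad r_i=f_\theta(x_i)-y_i .$$

The weights $\lambda_i>0$ are fixed and sum to one. This normalization only rescales time. We train all parameters by gradient flow (GF), $\dot\theta=-\nabla L$, or by gradient descent (GD), $\theta^+=\theta-\eta\nabla L$, with a fixed $\eta\in(0,1)$. Following Anonymous (2026), the *record* is the time series of

$$\big(f_\theta(X),\ L,\ K,\ \|\theta\|_2,\ \|\nabla L\|_2,\ \mathrm{spec}\,\nabla^2L\big),\qquad K_{ik}=\langle\nabla_\theta f_\theta(x_i),\nabla_\theta f_\theta(x_k)\rangle .$$

The spectrum is listed with multiplicity.

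**Classes.** Neuron $j$ has active set $S_j=\{i:v_j\cdot\bar x_i>0\}$. The *class* $S$ consists of the $k_S$ neurons with $S_j=S$. A nonempty set $S$ is *occupied* if $k_S>0$. For $S\ne\emptyset$, put

$$E_S=\mathrm{span}\{\bar x_i:i\in S\},\qquad R_Su=\sum_{i\in S}\lambda_iu_i\bar x_i,\qquad \Sigma_S=\sum_{i\in S}\lambda_i\bar x_i\bar x_i^\top ,$$

and set $\mu_S=R_S\mathbf 1$ and $\omega_S=\|\mu_S\|>0$. Let $P_S$ be the orthogonal projector onto $E_S$. Put $\hat z_j=(a_j,P_{S_j}v_j)$, with $\hat z_j=0$ if $S_j=\emptyset$. Define

$$G_S=\sum_{j:S_j=S}\hat z_j\hat z_j^\top,\qquad Q=\sum_j\|z_j-\hat z_j\|^2,\qquad J_S=\mathrm{diag}(1,-P_S).$$

Thus $Q$ is the squared norm of the coordinates that the training predictions do not use. We write $G^{aa},G^{va},G^{vv}$ for the blocks of a matrix. Then

$$f_\theta(x_i)=c+\sum_{S\ni i}\bar x_i\cdot G_S^{va},\qquad K_{ik}=1+\sum_{S\ni i,k}\bar x_i^\top(G_S^{vv}+G_S^{aa}I)\bar x_k. \tag{1}$$

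**Transports.** A run is *safe* on a window if its training preactivations are nonzero and keep their signs. Put

$$B(R)=\begin{pmatrix}0&R^\top\\ R&0\end{pmatrix}.$$

For every nonempty $S$, occupied or not, define $\Phi_S$ by $\Phi_S(0)=I$ and

$$\dot\Phi_S=-B(R_Sr)\Phi_S\quad\text{(GF)},\qquad \Phi_S^+=(I-\eta B(R_Sr))\Phi_S\quad\text{(GD)}. \tag{2}$$

On a safe run, $z_j(t)=\Phi_{S_j}(t)z_j(0)$, and neurons with $S_j=\emptyset$ do not move. The *frozen* run is the polynomial dynamics obtained by keeping the initial active sets at all times. It agrees with the actual run while that run is safe.

For a unit vector $R$, put $e_\pm=(1,\pm R)/\sqrt2$ and let $\Pi$ project onto $\{e_+,e_-\}^\perp$. We will use

$$e^{\tau B(R)}=e^{\tau}e_+e_+^\top+e^{-\tau}e_-e_-^\top+\Pi. \tag{3}$$

**Genericity.** Distinct inputs are *admissible* if the following conditions hold for the nonempty sets $S$.

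- (A1) The numbers $\omega_S$ are linearly independent over $\mathbb Q$. For GD, also no ratio $\omega_S/\omega_T$ with $S\ne T$ is an integer power of $1-\eta$.
- (A2) The vectors $\mu_S,\Sigma_S\mu_S,\Sigma_S^2\mu_S,\dots$ span $E_S$.

Almost all inputs are admissible (Lemma A.1). Throughout, the inputs are admissible, and the label vector is zero or lies outside a null set. A *generic* $\theta$ is one outside a further null set. Both exceptional sets come from Theorem 3.5, and neither depends on the competing network.

## 3 FIXED ACTIVATION PATTERNS

For GF, a window is any interval $[0,t_*]$ with $t_*>0$. For GD, it consists of the iterates $0,\dots,N$, where $N$ is at least a number depending only on $n,d,m$. Primes denote quantities of the second network. The conditions below refer to initialization.

**Theorem 3.1.** *Let $\theta$ be generic and let $\theta'$ be any network. Suppose both runs are safe on a common window, for GF or for GD. They have the same record there if and only if*

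1. *$c'=c$, $Q'=Q$, and $k'_S=k_S$ for every $S$;*
2. *$G'_S=G_S$ whenever $|S|\ge2$;*
3. *$G'_S-G_S\in\mathbb RJ_S$ whenever $|S|=1$.*

Let $\mathcal R\subset\mathbb R^n$ be spanned by $\mathbf 1$, $y$ and the vectors $(\mathbf 1_{i\in T}\,\bar x_i\cdot v)_i$, where $T$ is occupied in $\theta$ and $v$ is arbitrary. Every residual of the frozen run lies in $\mathcal R$. Put $W_S=R_S\mathcal R$. This space contains $\mu_S$, and it equals $E_S$ when $S$ is occupied. A neuron of class $S$ is *dormant* if $a=0$ and $v\perp W_S$.

**Theorem 3.2.** *Under the same hypotheses, the two runs have the same training predictions if and only if*

1. *$c'=c$;*
2. *every neuron of $\theta'$ whose active set is nonempty and unoccupied in $\theta$ is dormant;*
3. *$G'_S-G_S=\gamma_SJ_S$ for every $S$ occupied in $\theta$, with $\gamma_S\in\mathbb R$. For GD, $\gamma_S=0$ whenever $|S|\ge2$.*

**Remark 3.3.** The two-sample data of Anonymous (2026, Theorem 3.1) are admissible for GF and for rational $\eta$, with $\omega_S\in\{1,\sqrt2,\sqrt5\}/2$. In that setting, Theorem 3.1 reduces to the four quantities $(c,D,E,S_q)$ matched there. That construction uses the freedom in condition 3, and the three-sample example uses the mixing allowed by condition 2. Together with isometries of the unused coordinates, these two mechanisms generically account for all ambiguity of the record.

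**Remark 3.4.** Under GF the Hessian spectrum cannot be dropped. Suppose $G_S$ is positive definite on $\mathbb R\oplus E_S$. For small $\gamma_S$, apply $(G_S+\gamma_SJ_S)^{1/2}G_S^{-1/2}$ to every $\hat z_j$ of the class. Active sets are retained. By Theorem 3.2 and (1), so are the predictions, loss, kernel and gradient norm. With two such classes, each having $|S|\ge2$, choose nonzero shifts with $\sum_S\gamma_S\operatorname{tr}J_S=0$. Then the parameter norm is retained too.

Both theorems follow from a description of the transports. Let $\mathcal G_S$ be the following connected complex group. It acts on the complexification of $\mathbb R\oplus W_S$ and fixes the orthogonal complement.

- For GF, it is the special orthogonal group of the Lorentz form $\mathrm{diag}(1,-I)$.
- For GD with $\dim W_S\ge2$, it is the general linear group.
- For GD with $\dim W_S=1$, it consists of the invertible matrices that are diagonal in the basis $e_\pm$.

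Put $\mathcal G=\prod_{S\ne\emptyset}\mathcal G_S$ and $\Phi=(\Phi_S)_S$. By (2), the frozen run stays in the closure of $\mathbb C\times\mathcal G$.

**Theorem 3.5 (Density of one trajectory).** *For $y=0$ and for almost every $y$, the following holds for almost every $\theta$. If a polynomial in $(c,\Phi)$ vanishes along the frozen GF run on an initial interval, then it vanishes on $\mathbb C\times\mathcal G$. For GD, the same holds for a polynomial of degree at most $e$ that vanishes at the first $D(n,d,e)$ iterates, where $D(n,d,e)$ counts the monomials of degree at most $e$ in $(c,\Phi)$.*

Appendix A gives the proof.

*Proof of Theorem 3.2.* Suppose the predictions agree. Both networks then have the same residual, so they have the same transports and $c'-c$ is constant. Put $\Delta_S=G'_S-G_S$. By (1),

$$c'-c+\sum_{S\ni i}\bar x_i\cdot(\Phi_S\Delta_S\Phi_S^\top)^{va}=0\qquad(1\le i\le n) \tag{4}$$

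along the run. By Theorem 3.5, this holds on all of $\mathcal G$.

The factors of $\mathcal G$ vary independently, so each summand is constant. The vectors $\bar x_i$, $i\in S$, span $E_S$. Hence $(\Phi_S\Delta_S\Phi_S^\top)^{va}$ is constant on $\mathcal G_S$.

Take $\Phi_S=e^{\tau B(R)}$ with $R\in W_S$ a unit vector. By (3), the term of $\Phi_S\Delta_S\Phi_S^\top$ that is independent of $\tau$ is

$$(e_+^\top\Delta_Se_-)\,\mathrm{diag}(1,-RR^\top)+\Pi\Delta_S\Pi .$$

Its $va$ block is zero, so the constant is zero. Evaluating and differentiating at $\tau=0$ gives

$$c'=c,\qquad \Delta_S^{va}=0,\qquad(\Delta_S^{vv}+\Delta_S^{aa}I)R=0\quad(R\in W_S). \tag{5}$$

If $S$ is occupied, then $W_S=E_S$ and (5) says $\Delta_S=\gamma_SJ_S$. For GD with $|S|\ge2$, the block $(\Phi_SJ_S\Phi_S^\top)^{va}$ is not identically zero on the general linear group, so $\gamma_S=0$. If $S$ is unoccupied, then $\Delta_S=G'_S$. For unit $R\in W_S$, (5) gives $\sum_j\big((v'_j\cdot R)^2+a_j'^2\big)=0$ over that class. Its neurons are therefore dormant.

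Conversely, assume conditions 1–3 and evolve $\theta'$ using the residual of $\theta$. Dormant neurons stay fixed and contribute nothing. Under GF each $\Delta_S=\gamma_SJ_S$ is constant, because $B(R)J_S+J_SB(R)=0$ for $R\in E_S$. Under GD with $|S|=1$, it remains a multiple of $J_S=e_+e_-^\top+e_-e_+^\top$. Thus the evolved network has the predictions of $\theta$. By uniqueness, it is the run from $\theta'$. □

*Proof of Theorem 3.1.* Assume conditions 1–3, and relabel so that the active sets agree. If $|S|\ge2$, equal Gram matrices imply that the vectors $\hat z_j$ in the two classes differ by an orthogonal mixing of neurons. If $|S|=1$, the vectors $(e_+\cdot\hat z_j)_j$ have the same norm in both networks, and so do $(e_-\cdot\hat z_j)_j$. The prediction depends on this class only through these two norms. Finally, the unused coordinates have equal norms.

Hence an orthogonal map of parameter space takes $\theta$ to $\theta'$ and preserves every frozen prediction. It commutes with both optimizers and preserves all six observations, as in Anonymous (2026, Appendices B and J.2). This direction needs no genericity.

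Now suppose the records agree. The widths agree because the spectra have the same length. Apply Theorem 3.2. Multiples of $J_S$ do not affect the kernel in (1), whereas a dormant neuron of class $S$ adds $(v\cdot\bar x_i)^2>0$ to $K_{ii}$ for $i\in S$. So $\theta'$ has no neurons in nonempty unoccupied classes.

The gradient of $f_\theta(x_i)$ in $z_j$ is $\mathbf 1_{i\in S_j}B(\bar x_i)z_j$, and the Hessian is

$$H=\sum_i\lambda_i\nabla f_\theta(x_i)\nabla f_\theta(x_i)^\top+\mathrm{diag}\big(B(R_{S_1}r),\dots,B(R_{S_m}r),0\big),$$

with $R_\emptyset=0$. Along the runs, the entries of $H$ and $H'$ are polynomials of degree at most two in $(c,\Phi)$. Equality of their characteristic polynomials extends to $\mathbb C\times\mathcal G$ by Theorem 3.5. We may therefore take $\Phi=I$ and add any real $s$ to the initial bias. It follows that

$$H(0)+s\,\mathrm{diag}\big(B(\mu_{S_1}),\dots,B(\mu_{S_m}),0\big)$$

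has the same spectrum as its primed counterpart for every $s$.

Let $s\to\infty$. The numbers $\omega_S$ are distinct, so exactly $k_S$ eigenvalues equal $s\omega_S+O(1)$. Hence $k'_S=k_S$ for all nonempty $S$, and then for $S=\emptyset$.

Put $R=\mu_S/\omega_S$ and $w_i=B(\bar x_i)e_+=(\bar x_i\cdot R,\bar x_i)/\sqrt2$. First-order perturbation theory for symmetric matrices gives the sum of these $k_S$ eigenvalues as

$$k_S\big(s\omega_S+R\cdot R_Sr(0)\big)+\sum_{i\in S}\lambda_iw_i^\top G_Sw_i+o(1).$$

Comparing the two networks, for occupied $S$ we obtain

$$0=\gamma_S\sum_{i\in S}\lambda_iw_i^\top J_Sw_i=\frac{\gamma_S}2\sum_{i\in S}\lambda_i\big((\bar x_i\cdot R)^2-\|\bar x_i\|^2\big).$$

If $|S|\ge2$, the last sum is negative, so $\gamma_S=0$. If $|S|=1$, then $\operatorname{tr}J_S=0$. The identity $\|\theta\|^2=c^2+Q+\sum_S\operatorname{tr}G_S$ now gives $Q'=Q$. □

## 4 FURTHER CASES

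This section concerns GF.

### 4.1 Activation changes

We use the boundary convention of Anonymous (2026, Appendix N). A continuous run on $[0,t_*]$ is *regular* if it is safe away from finitely many interior times. At each such *event*, exactly one training preactivation vanishes, and its two one-sided derivatives are nonzero with the same sign. The neuron concerned *switches*.

**Corollary 4.1.** *For almost every $\theta$, the following holds. Suppose its run is regular on $[0,t_*]$, with $E_S=\mathbb R^{d+1}$ for every active set that occurs. Another regular run has the same record if and only if, after relabeling,*

1. *the active sets, the output bias and all switching neurons agree at all times;*
2. *within each class, the neurons that never switch differ by a fixed orthogonal mixing.*

*Proof.* Sufficiency follows from the isometry above. For necessity, the time-$t$ map is a local diffeomorphism near a regular run when $t$ is not an event. Indeed, crossing times are smooth by transversality, and time reversal gives a smooth inverse. So for almost every $\theta$, the state is generic at every rational time that is not an event. By Theorem 3.1 and continuity, $c(t)$, $k_S(t)$ and $G_S(t)$ agree between the events of the two runs.

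At an event, one count $k_S$ drops by one and $G_S$ drops by $zz^\top$, where $z$ is the switching neuron. The second run must have the same event, with a neuron $z'=\pm z$. Both neurons are active on a common sample, so $z'=z$. They satisfy the same linear equation between events, and each crosses whenever it meets a boundary. They therefore agree forward and backward in time.

This matches the switching neurons bijectively, since only one preactivation vanishes at each event. After subtracting them, the remaining neurons of each class have equal counts and Gram matrices. They differ by an orthogonal mixing at time zero, and the common transport preserves that relation. □

For $d=1$, a neuron switches when its breakpoint passes a training input. The record then fixes the whole path of that breakpoint, including its past. The breakpoint histories of regular runs with the given record are exactly those produced by mixings of the other neurons that retain their active sets.

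### 4.2 Wide Gaussian networks

Fix the data. Draw $v_j\sim N(0,I)$, $a_j\sim N(0,1/m)$ and $c\sim N(0,1)$ independently. Put $\varphi_x(v)=\mathrm{ReLU}(v\cdot\bar x)$, and let $S(v)$ be the active set of $v$. Define

$$s(x)^2=\min_{\beta_S\in E_S}\ \mathbb E_{v\sim N(0,I)}\big(\varphi_x(v)-\beta_{S(v)}\cdot v\big)^2,\qquad E_\emptyset=\{0\}. \tag{6}$$

**Theorem 4.2.** *With probability tending to one as $m\to\infty$, the run is safe for all time and converges to an interpolating network $f_\infty$. Let $x$ be any input outside the training set. Then $s(x)>0$, and:*

1. *There is an estimator $\hat f$, computed from the data and the training predictions, such that $f_\infty(x)-\hat f$ converges in law to $N(0,s(x)^2)$.*
2. *For any estimators $\hat f$ computed from the data and the full record on $[0,\infty)$, and any $\delta>0$,*

$$\limsup_{m\to\infty}\ \mathbb P\big(|f_\infty(x)-\hat f|\le\delta\big)\le\mathbb P\big(|N(0,s(x)^2)|\le\delta\big).$$

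Thus the ambiguity is typical at large width and survives training to convergence. Appendix B gives the proof.

### 4.3 The width threshold in one dimension

Take $d=1$ and zero labels. Draw the $n$ inputs and the $m$ breakpoints independently from one density. Suppose the input weights are positive, and $\theta$ has a density and is independent of the inputs. Call $\theta$ *identified* if every safe run with its record on some initial interval starts at a relabeling of $\theta$.

**Corollary 4.3.** *If $m,n\to\infty$ and $m^2/n\to\kappa\in[0,\infty)$, the probability that $\theta$ is identified tends to $e^{-\kappa}$.*

*Proof.* The inputs cut the line into $n+1$ intervals. If two breakpoints share an interval, a small rotation of their neurons changes the network and keeps the record. Suppose instead that all lie in different intervals, each with at least two inputs to its right. Theorem 3.1 then determines every $z_jz_j^\top$, and the active set fixes the sign of $z_j$.

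All interleavings of inputs and breakpoints are equally likely. The probability therefore lies between $\binom{n-1}{m}/\binom{n+m}{m}$ and $\binom{n+1}{m}/\binom{n+m}{m}$. These ratios equal $\prod_{j=0}^{m-1}\big(1-\frac{m\pm1}{n+m-j}\big)$, and both tend to $e^{-\kappa}$. □

## 5 FURTHER REMARKS

**Recovery is linear.** The observed residual determines every $\Phi_S$ through (2). The predictions are then linear equations in the initial values of $c$ and $G_S$. The derivation of (5) used only the symmetry of $\Delta_S$. Hence every solution of this linear system has the correct $c$ and $G_S^{va}$. Neither the width nor the occupied classes need to be known.

**Conservation laws for one dataset.** By Theorem 3.5, a rational function of the parameters that is constant along one generic frozen run is constant on the whole orbit of $\mathbb C\times\mathcal G$, wherever it is defined. This holds even if the function was chosen using the data and the initialization.

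## 6 DISCUSSION

For generic shallow ReLU networks, the training record is equivalent to the finite list of class statistics in Theorem 3.1. This accounts for the shallow examples of Anonymous (2026) and determines the size of the effect in wide Gaussian networks.

The results concern exact observations. We give no stability bound, and our bound on the GD window is exponential in $n$. The proof uses the squared loss and a trained output bias. Sliding along activation boundaries is not covered, and the corresponding classification for deeper networks remains open.

## AI USE STATEMENT

This manuscript was produced by an AI system. Its proofs use no numerical computation and have not been machine-checked.

## A DENSITY OF ONE TRAJECTORY

We first check that admissibility is generic. We then show that an auxiliary system has no rational invariants. A determinant argument transfers this fact to almost every real run.

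### A.1 Admissible inputs

**Lemma A.1.** *Almost every input tuple is admissible.*

*Proof.* Each $\omega_S$ is a real-analytic function of the inputs. For (A1), it suffices to show that none of the countably many forbidden relations is an identity. Restrict the inputs to one coordinate axis. Then

$$\omega_S^2=\Big(\sum_{i\in S}\lambda_ix_i\Big)^2+\Big(\sum_{i\in S}\lambda_i\Big)^2 .$$

Over $\mathbb C$, each of these polynomials is a product of two distinct linear factors, and different sets $S$ share no factor. So no ratio $\omega_S/\omega_T$ with $S\ne T$ is constant. Continuation around a generic zero of one factor changes the sign of $\omega_S$ alone. This excludes every linear identity.

For (A2), put $\rho=\min(|S|,d+1)\ge\dim E_S$. It suffices to find one tuple for which the listed vectors have rank $\rho$. Let $A=(Y\ \ u)$ have rows $\sqrt{\lambda_i}\,\bar x_i^\top$, $i\in S$, where $u$ is the last column. Then

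$$\Sigma_S^k\mu_S=A^\top(YY^\top+uu^\top)^ku .$$

The vectors $(YY^\top+uu^\top)^ku$ span the same space as $(YY^\top)^ku$. They lie in the range of $A$, on which $A^\top$ is injective. Place $\rho-1$ inputs on different coordinate axes and the others at zero, so that $YY^\top$ is diagonal with exactly $\rho$ distinct entries. Every entry of $u$ is nonzero, so the rank is $\rho$. □

### A.2 No rational invariants

Fix $y$ and an assignment of active sets to neurons. These determine $\mathcal R$ and $\mathcal G$. Let $\varepsilon$ be an indeterminate and put $e_0=(1,0)\in\mathbb R^{d+2}$.

Consider the frozen dynamics with labels $\varepsilon y$, one neuron $\sqrt\varepsilon\,\Phi_Te_0$ in each occupied class $T$, and all other neurons zero. These parameters need not have the assigned active sets. They serve only to show that a polynomial is nonzero. The residual is

$$r=c\mathbf 1+\varepsilon u(\Phi),\qquad u_i(\Phi)=\sum_{\text{occupied }T\ni i}\bar x_i\cdot(\Phi_Te_0e_0^\top\Phi_T^\top)^{va}-y_i .$$

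Write $B_S=B(\mu_S)$, $\bar u=\sum_i\lambda_iu_i$ and $q=1-\eta$. The two systems on $\mathbb C\times\mathcal G$ are

$$\begin{aligned}\dot c&=-c-\varepsilon\bar u,&\dot\Phi_S&=-\big(cB_S+\varepsilon B(R_Su)\big)\Phi_S,\\ c^+&=qc-\eta\varepsilon\bar u,\qquad&\Phi_S^+&=\big(I-\eta cB_S-\eta\varepsilon B(R_Su)\big)\Phi_S.\end{aligned} \tag{7}$$

Denote the GD map by $F_\varepsilon$. The map $F_0$ is birational. Hence composition with $F_\varepsilon$ is injective on rational functions and can be expanded in powers of $\varepsilon$.

For $A$ in the Lie algebra of $\mathcal G_S$, let $[A]_S$ be the vector field with value $A\Phi_S$ in factor $S$ and zero in the other factors.

**Lemma A.2.** *Every rational function of $(c,\Phi,\varepsilon)$ that is invariant under one of the systems (7) depends only on $\varepsilon$.*

*Proof.* Suppose otherwise, and expand the invariant as a Laurent series in $\varepsilon$. Subtract the terms before its first nonconstant coefficient, and multiply by a power of $\varepsilon$. This gives an invariant $h_0+\varepsilon h_1+\cdots$ with $h_0$ nonconstant. We show in four steps that $h_0$ is constant.

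*Step 1: the output bias separates the classes.* The function $h_0$ is invariant under (7) at $\varepsilon=0$. Define

$$\psi(c)=e^{c}\quad\text{(GF)},\qquad \psi(c)=\prod_{j\ge0}(1-\eta q^jc)^{-1}\quad\text{(GD)} .$$

For fixed $\Phi$, consider the curve

$$c\mapsto\big(c,(\psi(cB_S)\Phi_S)_S\big). \tag{8}$$

The matrix $\psi(cB_S)$ has eigenvalues $\psi(\pm\omega_Sc)$ on the two nonzero eigendirections of $B_S$, and fixes their complement.

For GF, the functions $c$ and $e^{\omega_Sc}$ are algebraically independent. Indeed, by (A1), distinct monomials in the exponentials have distinct exponents.

For GD, the functions $c$, $\psi(\omega_Sc)$ and $\psi(-\omega_Sc)$ are algebraically independent. We use a standard minimal-relation argument; compare Kolchin (1968). Every monomial $M$ in the functions $\psi(\pm\omega_Sc)$ has $M(qc)/M(c)$ rational. Take a shortest linear relation among such monomials over $\mathbb C(c)$. Divide by one term to write it as $1+\sum_\alpha g_\alpha=0$. Substituting $qc$ and subtracting gives a shorter relation, so $g_\alpha(qc)=g_\alpha(c)$ for every $\alpha$. A function meromorphic at zero with this property is constant. Thus a ratio of distinct monomials is rational. This is impossible, because by (A1) the functions $\psi(\pm\omega_Sc)$ have infinite, pairwise disjoint sets of poles.

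Consequently (8) is Zariski dense in $\mathbb C\times\prod_S\mathbb T_S\Phi_S$. Here $\mathbb T_S$ is the torus with Lie algebra spanned by $B_S$ for GF, and by $B_S,B_S^2$ for GD. For $\Phi$ in a Zariski open set, $h_0$ therefore restricts to a meromorphic function on (8).

This restriction is constant. For GF, the curve is tangent to the unperturbed flow. For GD, $F_0$ sends its point at $c$ to its point at $qc$, so the restriction is invariant under $c\mapsto qc$. By density,

$$\partial_ch_0=0,\qquad[B_S]_Sh_0=0,\qquad\text{and, for GD,}\quad[B_S^2]_Sh_0=0 \tag{9}$$

for every $S$ separately.

*Step 2: the next order.* Put $Z=\sum_S[B(R_Su)]_S$. We claim that $Zh_0=0$. For GF, the coefficient of $\varepsilon$ gives

$$c\Big(\partial_c+\sum_S[B_S]_S\Big)h_1+Zh_0=0 .$$

For GD, it gives

$$h_1\circ F_0-h_1-\eta Zh_0+O(c)=0 .$$

We read both equations as Laurent series in $c$ with coefficients rational in $\Phi$. Suppose the lowest term of $h_1$ were $c^k\phi(\Phi)$ with $k<0$. It would contribute $kc^k\phi$, respectively $(q^k-1)c^k\phi$, and no other term could cancel it. So $h_1$ has no pole at $c=0$. Setting $c=0$ proves the claim.

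*Step 3: occupied classes.* The rational vector fields that annihilate $h_0$ are closed under brackets and under multiplication by rational functions. Put

$$U_S=\{R\in W_S:[B(R)]_Sh_0=0\}.$$

By (9), $\mu_S\in U_S$. Let $T$ be occupied and let $R\in U_T$ be a unit vector. We show that $\Sigma_TR\in U_T$.

Left multiplication of $\Phi_T$ by $g=e^{\tau B(R)}$ preserves $h_0$. Let $u_\tau$ be the value of $u$ after this multiplication. Pulling back $Z$ shows that

$$\big[g^{-1}B(R_Tu_\tau)g\big]_T+\sum_{S\ne T}\big[B(R_Su_\tau)\big]_S \tag{10}$$

annihilates $h_0$. It is a Laurent polynomial in $e^\tau$, so each of its coefficients does too.

By (3), $u_\tau$ contains only the powers $e^{k\tau}$ with $|k|\le2$. The coefficient of $e^{\pm2\tau}$ in $R_Tu_\tau$ is

$$\pm\tfrac12\kappa_\pm\Sigma_TR,\qquad\kappa_\pm=(e_\pm^\top\Phi_Te_0)^2 .$$

The functions $\kappa_\pm$ are nonzero, since they equal $1/2$ at $\Phi_T=I$. The matrix $B(R)$ commutes with $g$. For $R'\perp R$, (3) gives

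$$g^{-1}B(R')g=e^\tau N_+(R')+e^{-\tau}N_-(R'),$$

$$N_\pm(R')=\frac{e_\mp(0,R')^\top+(0,R')e_\pm^\top}{\sqrt2}.$$

Take $R'$ to be the component of $\Sigma_TR$ orthogonal to $R$. The coefficients of $e^{\pm3\tau}$ in (10) are then $\pm\frac12\kappa_\pm[N_\pm(R')]_T$. Since $N_+(R')+N_-(R')=B(R')$, we get $R'\in U_T$, and hence $\Sigma_TR\in U_T$. Condition (A2) now gives $U_T=E_T=W_T$.

For any $S$, the equality $U_S=W_S$ implies that $h_0$ is independent of $\Phi_S$. Indeed, the matrices $B(R)$, $R\in W_S$, and their brackets span the Lorentz algebra. This settles GF. For GD we also have $B_S^2$, by (9). If $\dim W_S=1$, then $B_S$ and $B_S^2$ span the Lie algebra of $\mathcal G_S$. If $\dim W_S\ge2$, the general linear algebra splits into the Lorentz algebra, the scalars, and the traceless Lorentz-self-adjoint matrices. The last summand is a nontrivial irreducible module for the Lorentz algebra. The matrix $B_S^2$ is Lorentz-self-adjoint, is not scalar, and has nonzero trace. It therefore generates the last two summands.

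*Step 4: unoccupied classes.* We now know that $h_0$ depends only on the unoccupied factors, whereas $u$ depends only on the occupied ones. So

$$\sum_{\text{unoccupied }S}[B(R_Sw)]_S \tag{11}$$

annihilates $h_0$ whenever $w$ is a value of $u$. It also does so for $w=\mathbf 1$, by (9).

These vectors span $\mathcal R$. Indeed $u(I)=-y$, and replacing one occupied factor by $e^{\tau B(R)}$ adds $\sinh\tau\cosh\tau\,(\mathbf 1_{i\in T}\bar x_i\cdot R)_i$. Thus (11) annihilates $h_0$ for all $w\in\mathcal R$.

Bracketing (11) twice with $[B_S]_S$ leaves $\omega_S^2[B(R')]_S$, where $R'$ is the component of $R_Sw$ orthogonal to $\mu_S$. Hence $U_S=W_S$ for every $S$. By Step 3, $h_0$ is constant, a contradiction. □

### A.3 Proof of Theorem 3.5

Fix $e$. Let $p_1,\dots,p_D$ be a basis of the functions on $\mathbb C\times\mathcal G$ given by polynomials of degree at most $e$. Then $D\le D(n,d,e)$. For $0\le k<D$, let row $k$ of a square matrix consist of the $k$th time derivatives of these functions under (7) for GF, or of their compositions with $F_\varepsilon^k$ for GD.

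We claim that its determinant is not identically zero. For GF, use the Wronskian criterion: elements of a differential field that are linearly independent over its constants have nonzero Wronskian (van der Put and Singer, 2003, Chapter 1). By Lemma A.2, the constants are $\mathbb C(\varepsilon)$.

For GD, suppose the determinant vanishes. Some row is then a combination of earlier rows with rational coefficients. Composing repeatedly with $F_\varepsilon$ puts every later row in their span. So there is a nontrivial relation

$$\sum_\ell b_\ell\,(p_\ell\circ F_\varepsilon^k)=0\qquad\text{for all large }k,$$

with $b_\ell$ rational and independent of $k$. Choose one with the fewest terms and with one coefficient equal to $1$. Composing with $F_\varepsilon$ and subtracting shows that every $b_\ell$ is invariant. By Lemma A.2, $b_\ell\in\mathbb C(\varepsilon)$. Composition is injective, so $\sum_\ell b_\ell p_\ell=0$, a contradiction.

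Choose a complex point $(c,\Phi^*,\varepsilon)$, with $\Phi^*\in\mathcal G$ and $\varepsilon\ne0$, where the determinant is nonzero. Its orbit has the form $(c(t),\Phi(t)\Phi^*)$. Here $\Phi(t)$ is the transport, starting from $I$, of the frozen network with neurons $\sqrt\varepsilon\,\Phi_T^*e_0$ and labels $\varepsilon y$. Right multiplication by $\Phi^*$ acts invertibly on the span of $p_1,\dots,p_D$. So the corresponding determinant for $(c(t),\Phi(t))$ is nonzero as well.

For arbitrary frozen parameters $\theta$ and labels $\varepsilon y$, this last determinant is a polynomial in $(\theta,\varepsilon)$. We have shown that it is not the zero polynomial. Hence, for all but finitely many real $\varepsilon$, it is nonzero for almost every real $\theta$. At such a point, no nontrivial combination of $p_1,\dots,p_D$ vanishes on an initial GF interval, or at the first $D$ iterates of GD.

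Take the countable union over degrees, widths and assignments of active sets. The conclusion holds for labels $\varepsilon y$, for every $y$ and all but countably many $\varepsilon$. Nonzero scaling of $y$ does not change $\mathcal G$. This covers $y=0$, and integration in polar coordinates covers almost every $y$. □

## B THE OPTIMAL ERROR AT LARGE WIDTH

*Proof of Theorem 4.2.* Put $K^\infty_{ik}=\mathbb E\,\varphi_{x_i}\varphi_{x_k}$ and $(k_x)_i=\mathbb E\,\varphi_x\varphi_{x_i}$. Distinct inputs give features with kinks on distinct hyperplanes. Hence $K^\infty$ is positive definite. For the same reason, $\varphi_x$ is nonlinear on some open cell on which $S(v)$ is constant, so $s(x)>0$.

*The trained prediction.* We use the usual kernel stability argument, as in Du et al. (2019), for the frozen run. At initialization, $K/m\to K^\infty$ in probability, $\|G_S\|=O_P(m)$ and $\|r(0)\|=O_P(1)$. By (1), with probability tending to one, $K\succeq mK^\infty/2$ while all transports stay in a fixed small neighborhood of $I$. During that time the residual decays at a rate proportional to $m$. Thus $\int\|r\|\,dt=O_P(1/m)$ and $\Phi_S-I=O_P(1/m)$. With probability tending to one, the neighborhood is therefore never left, and the run converges with zero residual.

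Uniformly in $j$ and $t$, it follows that

$$|a_j(t)|=O_P\big(\sqrt{\log m/m}\big),\qquad\|v_j(t)-v_j(0)\|=O_P\big(m^{-3/2}\sqrt{\log m}\big).$$

With probability tending to one, every initial training preactivation exceeds $m^{-5/4}$ in absolute value. The run is then safe for all time.

Put $\rho_i=\lambda_i\int_0^\infty r_i\,dt$. Integrating $\dot a_j$ and applying the law of large numbers gives

$$f_\infty(x)-f_0(x)=-mk_x^\top\rho+o_P(1)$$

at each fixed input, where $f_0$ is the initial function. At the training inputs this reads $r(0)=mK^\infty\rho+o_P(1)$. Therefore

$$f_\infty(x)=f_0(x)-k_x^\top(K^\infty)^{-1}r(0)+o_P(1). \tag{12}$$

*The estimator.* Let $(\beta_S)$ attain the minimum in (6), and put $\zeta(v)=\varphi_x(v)-\beta_{S(v)}\cdot v$. Define

$$\hat f_*=c(0)+\sum_S\beta_S\cdot G_S^{va}(0)-k_x^\top(K^\infty)^{-1}r(0).$$

By Section 5, this is almost surely computable from the data and the training predictions. By (12),

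$$f_\infty(x)-\hat f_*=\sum_ja_j\zeta(v_j)+o_P(1). \tag{13}$$

Given the $v_j$, the sum is centered Gaussian with variance $m^{-1}\sum_j\zeta(v_j)^2\to s(x)^2$. This proves part 1.

*The lower bound.* For each class $S$, including the empty one, consider the subspace of vectors $(\beta\cdot v_j)_{j:S_j=S}$ with $\beta\in E_S$. Let $a_S^\perp$ and $\zeta_S^\perp$ be the components of $(a_j)$ and $(\zeta(v_j))$ orthogonal to it. Let $\mathcal H$ be the $\sigma$-field generated by $c$, all $v_j$, the projections of $(a_j)$ onto these subspaces, and the lengths $\|a_S^\perp\|$.

All $k_S$, $G_S$ and $Q$ are $\mathcal H$-measurable. By the sufficiency argument for Theorem 3.1, so is the entire frozen record. That record equals the actual one with probability tending to one. We may therefore assume that $\hat f$ is $\mathcal H$-measurable, as $\hat f_*$ is.

Given $\mathcal H$, the vectors $a_S^\perp$ are independent and uniform on their spheres. For each class of positive probability, the dimension tends to infinity and, in probability,

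$$\frac{m\|a_S^\perp\|^2}{k_S}\to1,\qquad\frac{\|\zeta_S^\perp\|^2}{m}\to\mathbb E\big[\zeta(v)^2\,\mathbf 1_{S(v)=S}\big].$$

The second limit uses the normal equations of (6). A suitably scaled coordinate of a uniform point on a high-dimensional sphere is asymptotically normal. Hence the conditional distribution function of $\sum_Sa_S^\perp\cdot\zeta_S^\perp$ converges uniformly, in probability, to that of $N(0,s(x)^2)$.

By (13), $f_\infty(x)-\hat f$ equals this sum plus an $\mathcal H$-measurable term and an $o_P(1)$ term. Among intervals of length $2\delta$, a centered Gaussian gives the most mass to the centered interval. This proves part 2. □
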